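\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lin}{lin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\WSup}{WSup}
\DeclareMathOperator{\WMin}{WMin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{Representing epigraphs of vector conjugates\\ by a single separation}
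\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the asymptotic representations of the $K$-epigraph of the conjugate of $F+I_A$ due to Dinh, Goberna, Long and L\'opez. Here $F$ is the objective mapping and $A$ the feasible set of a cone-constrained convex vector optimization problem in locally convex spaces. The proof separates one closed convex set from one polytope, and uses no scalar duality theorem. It also weakens the hypothesis on $F$: a closed $K$-epigraph suffices, in place of lower semicontinuity of all linear scalarizations. The non-asymptotic representations, the Farkas lemmas and the optimality conditions are recovered as well.
\end{abstract}

\noindent\textbf{Key words.} Vector optimization, conjugate mappings, strong separation, Farkas-type results, weak solutions

\smallskip
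\noindent\textbf{AMS subject classifications.} 90C29, 90C46, 49N15

\section{Introduction}

The subject of this paper is the vector problem
\[
\mathrm{(VOP)}\qquad \WMin\{F(x): x\in C,\ G(x)\in -S\},
\]
whose data are a subset $C$ of a space $X$ and mappings $F\colon X\to Y\cup\{+\infty_Y\}$ and $G\colon X\to Z\cup\{+\infty_Z\}$, the spaces $Y$ and $Z$ being ordered by convex cones $K$ and $S$. Let $A:=C\cap G^{-1}(-S)$ be its feasible set. The main theorem of Dinh, Goberna, Long and L\'opez \cite{DGLL} says that, for convex and suitably closed data,
\begin{equation}\label{main}
\epi_K(F+I_A)^*=\cl\Big[\bigcup_{T\in\cL_+(S,K)}\epi_K(F+I_C+T\circ G)^*\Big]
\end{equation}
(see Section 2 for the notation). They call \eqref{main} the first asymptotic representation. They also give a second one, indexed by weakly positive operators, and remove the closure from both under any of three qualification conditions.

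For $Y=\R$, formula \eqref{main} is a result of Moreau--Rockafellar type \cite[Theorem 8.2]{Bot}, which rests on the theory of biconjugates. The proof in \cite{DGLL} is a reduction to this case in three stages. A separation in $Y$ produces a functional $y^*$, the scalar theorem is applied to $y^*\circ F$, and the resulting nets of functionals are lifted to nets of operators. Dinh and Long later obtained representations for robust problems by means of sectionally convex hulls \cite{DL19}, and further non-asymptotic representations under qualification conditions \cite{DL21a,DL21b}. In \cite[Theorem 3.1]{DL21b} they separate directly in a product space, using a qualification condition to obtain an interior point. No such point is available in the setting of \eqref{main}.

We prove \eqref{main} by using compactness instead. A neighborhood of an operator, in the topology of pointwise convergence, involves only finitely many vectors of $X$. We build a large polytope from these vectors and separate it from the joint epigraph of the data in $X\times Z\times Y$. The three components of the separating functional are the perturbation of the operator, the multiplier, and the scalarization. The size of the polytope forces the perturbation to be small. This one step replaces both the preliminary separation in $Y$ and the scalar theorem, which becomes a special case. The passage from functionals to rank-one operators is taken from \cite{DGLL}.

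Since the scalarization is not fixed in advance, $F$ only has to be $K$-epi closed. We have not found this extension of \eqref{main} in the literature, and Example \ref{ex} shows that the reduction in \cite{DGLL} does not yield it.

Section 2 contains the definitions and, with proofs, the elementary facts on weak suprema that we need. Section 3 proves both asymptotic representations (Theorem \ref{asym}, the main result). For completeness, it then derives the non-asymptotic ones (Theorem \ref{exact}) along the lines of \cite{DL21b}. Section 4 restates these formulas as Farkas lemmas and optimality conditions.

\section{Preliminaries}

Let $X,Y,Z$ be real locally convex Hausdorff spaces with duals $X^*,Y^*,Z^*$. Let $S\subset Z$ be a convex cone containing $0_Z$, and $K\subset Y$ a closed pointed convex cone with nonempty interior. We discard the case $Y=\{0_Y\}$, in which all the sets to be compared are empty; thus $K\cap(-\inte K)=\emptyset$. We write $y_1\leqq_K y_2$ if $y_2-y_1\in K$, and $y_1<_K y_2$ if $y_2-y_1\in\inte K$. Both relations extend to $Y^\bullet:=Y\cup\{\pm\infty_Y\}$, with $+\infty_Y$ greatest and $-\infty_Y$ smallest. Adding a vector leaves $\pm\infty_Y$ unchanged.

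A vector $k\in\inte K$ is fixed throughout. We use freely that $K+\inte K=\inte K$ and that
\begin{equation}\label{unit}
\text{each } w\in Y \text{ satisfies } w<_K tk \text{ for all large } t,
\end{equation}
which holds because $k-w/t\to k$.

A mapping $\Phi\colon X\to Y\cup\{+\infty_Y\}$ is \emph{proper} if $\dom\Phi:=\Phi^{-1}(Y)$ is nonempty. It is \emph{$K$-convex}, or \emph{$K$-epi closed}, if
\[
\epi_K\Phi:=\{(x,w)\in \dom\Phi\times Y: w\in\Phi(x)+K\}
\]
is convex, or closed in $X\times Y$, respectively. The same terms apply to $Z$ and $S$. The composition of a linear mapping with $\Phi$ is given the value $+\infty$ outside $\dom\Phi$. The \emph{indicator map} $I_B$ equals $0_Y$ on $B$ and $+\infty_Y$ elsewhere.

In \cite{DGLL}, $y^*\circ F$ is assumed to be lower semicontinuous (lsc) for every $y^*\in Y^*$. As is well known, this implies that $F$ is $K$-epi closed. Indeed, by the bipolar theorem, $\epi_K F$ is the intersection of the closed sets $\{(x,w):(y^*\circ F)(x)\le y^*(w)\}$ over the nonzero $y^*$ that are nonnegative on $K$. So the theorems below contain those of \cite{DGLL}.

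The space $\cL(X,Y)$ of continuous linear mappings carries the topology of pointwise convergence, and its zero is $0_\cL$. The \emph{positive} and the \emph{weakly positive} operators form the sets
\begin{align*}
\cL_+(S,K)&:=\{T\in\cL(Z,Y):T(S)\subset K\},\\
\cL_+^w(S,K)&:=\{T\in\cL(Z,Y):T(S)\cap(-\inte K)=\emptyset\}\supset\cL_+(S,K).
\end{align*}

\begin{definition}[see \cite{Tan,DGLL}]
The \emph{weak supremum} $\WSup M$ of a nonempty set $M\subset Y^\bullet$ consists of the $v\in Y^\bullet$ such that no $m\in M$ satisfies $v<_K m$, while every $u<_K v$ satisfies $u<_K m$ for some $m\in M$. The \emph{conjugate} of a proper mapping $\Phi$ and its \emph{$K$-epigraph} are
\[
\Phi^*(L):=\WSup\,(L-\Phi)(X),\qquad
\epi_K\Phi^*:=\{(L,y)\in\cL(X,Y)\times Y: y\in\Phi^*(L)+K\}.
\]
\end{definition}

The value $-\infty_Y$ does not affect this weak supremum, so $X$ may be replaced by $\dom\Phi$ in $\Phi^*(L)$. For $\emptyset\ne M\subset Y$ and $U:=M-\inte K$, the definition says that $-\infty_Y\notin\WSup M$, that $+\infty_Y\in\WSup M$ only if $U=Y$, and that, for $v\in Y$,
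\begin{equation}\label{wsup}
v\in\WSup M\iff v\notin U\ \text{ and }\ v-\inte K\subset U.
\end{equation}

The next lemma is known (see \cite{Tan,DGLM}). We prove it by moving along the direction $k$, as in the scalarization of Gerth and Weidner \cite{GW}.

\begin{lemma}\label{sup}
Let $\emptyset\ne M\subset Y$ and $U:=M-\inte K$. Then:

$(i)$ $Y\cap(\WSup M+K)=Y\setminus U$;

$(ii)$ if $U\ne Y$, then $\WSup M\subset Y$ and $M\subset\WSup M-K$.
\end{lemma}

\begin{proof}
The set $U$ is open and $U-K=U$. With \eqref{wsup}, this gives ``$\subset$'' in $(i)$. For the rest we may assume $U\ne Y$, so that $\WSup M\subset Y$.

Given $y\in Y$, the set $\{t\in\R:y+tk\in U\}$ is open and stable under decreasing $t$. By \eqref{unit} it is neither empty nor $\R$, so it equals $]-\infty,\tau[$ for some $\tau\in\R$. Put $v:=y+\tau k\notin U$. If $u\in v-\inte K$, then $u<_K y+tk$ for some $t<\tau$, whence $u\in U$. Thus $v\in\WSup M$. If $y\notin U$, then $\tau\le0$ and $y\in v+K$, which proves $(i)$. If $y\in M$, then $\tau\ge0$ and $y\in v-K$, which proves $(ii)$.
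\end{proof}

For a proper mapping $\Phi$, part $(i)$ with $M=(L-\Phi)(\dom\Phi)$ reads
\begin{equation}\label{epi}
(L,y)\in\epi_K\Phi^*\iff \Phi(x)-L(x)+y\notin-\inte K,\quad\forall x\in\dom\Phi.
\end{equation}
Each $x$ imposes a closed condition on $(L,y)$. Hence $\epi_K\Phi^*$ is closed.

\section{Representing $\epi_K(F+I_A)^*$ by separation}

From now on $C$ is convex, $F$ is $K$-convex, $G$ is $S$-convex, and $A\cap\dom F\ne\emptyset$. For $T\in\cL(Z,Y)$, the domain of $F+I_C+T\circ G$ is
\[
D:=C\cap\dom F\cap\dom G\supset A\cap\dom F.
\]
We put $\cE_T:=\epi_K(F+I_C+T\circ G)^*$. The two representing sets of \cite{DGLL} are
\[
\cM:=\bigcup_{T\in\cL_+(S,K)}\cE_T,\qquad
\cM^w:=\bigcup_{T\in\cL_+^w(S,K)}\ \bigcap_{v\in I_{-S}^*(T)}\big[\cE_T+(0_\cL,v)\big],
\]
where $I_{-S}^*(T)=\WSup T(-S)$. We begin with the easy inclusions, which also appear in \cite{DGLL}.

\begin{lemma}\label{easy}
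One has $\cM\subset\cM^w\subset\epi_K(F+I_A)^*$.
\end{lemma}

\begin{proof}
For $T\in\cL_+^w(S,K)$ we have $0_Y\notin T(-S)-\inte K$, so Lemma \ref{sup}$(ii)$ applies to $T(-S)$.

$\bullet$ Let $T\in\cL_+(S,K)$, $(L,y)\in\cE_T$ and $v\in I_{-S}^*(T)$. By \eqref{wsup}, $v-tk\in T(-S)-\inte K\subset-K$ for all $t>0$. Hence $v\in-K$ and $(L,y-v)\in\cE_T$. This is the first inclusion.

$\bullet$ Let $T\in\cL_+^w(S,K)$ and $(L,y-v)\in\cE_T$ for all $v\in I_{-S}^*(T)$. Given $x\in A\cap\dom F$, Lemma \ref{sup}$(ii)$ provides such a $v$ with $T(G(x))\leqq_K v$. Then
\[
F(x)+T(G(x))-L(x)+y-v\ \leqq_K\ F(x)-L(x)+y.
\]
The left side is not in $-\inte K$, so neither is the right side. Now apply \eqref{epi}.
\end{proof}

Given $(L,y)\in\cL(X,Y)\times Y$, we write $H(x):=F(x)-L(x)+y$ and introduce the joint epigraph
\[
\Omega:=\{(x,z,w)\in D\times Z\times Y:\ z\in G(x)+S,\ w\in H(x)+K\}.
\]
Its points are described by the conditions $x\in C$, $(x,z)\in\epi_S G$ and $(x,w+L(x)-y)\in\epi_K F$. So $\Omega$ is a nonempty convex subset of $X\times Z\times Y$, and it is closed when $C$, $\epi_S G$ and $\epi_K F$ are closed. Moreover, by \eqref{epi},
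\begin{equation}\label{miss}
(L,y)\in\epi_K(F+I_A)^*\ \Longrightarrow\ (x,0_Z,-\eps k)\notin\Omega,\quad\forall x\in X,\ \forall\eps>0,
\end{equation}
since such a point of $\Omega$ would have $x\in A\cap\dom F$ and $H(x)\in-\eps k-K\subset-\inte K$.

The next lemma turns a half-space containing $\Omega$ into a point of $\cM$.

\begin{lemma}\label{lift}
Let $(x^*,z^*,y^*)\in X^*\times Z^*\times Y^*$ and $\eps\ge0$ satisfy $y^*(k)=1$ and
\begin{equation}\label{half}
x^*(x)+z^*(z)+y^*(w)+\eps\ge0,\quad\forall(x,z,w)\in\Omega.
\end{equation}
Then $(L-x^*(\cdot)k,\ y+\eps k)\in\cM$.
\end{lemma}

\begin{proof}
In \eqref{half} any element of the cone $S$ can be added to $z$. Hence $z^*\ge0$ on $S$, and $T:=z^*(\cdot)k\in\cL_+(S,K)$. To see that the given pair lies in $\cE_T$, take $x\in D$ and put $t:=x^*(x)+z^*(G(x))+\eps$. By \eqref{epi}, we must check that $H(x)+tk\notin-\inte K$. Otherwise $(x,G(x),-(t+\delta)k)\in\Omega$ for some $\delta>0$, and \eqref{half} gives $t-(t+\delta)\ge0$, which is false.
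\end{proof}

We shall use the strong separation theorem \cite[Theorem 3.4(b)]{Rud}: if a compact convex set and a closed convex set in a locally convex space are nonempty and disjoint, then some continuous linear functional has its maximum on the former strictly below its infimum on the latter.

\begin{theorem}[Asymptotic representations of $\epi_K(F+I_A)^*$]\label{asym}
Let $C$ be closed and convex, $F$ be $K$-convex and $K$-epi closed, and $G$ be $S$-convex and $S$-epi closed, with $A\cap\dom F\neq\emptyset$. Then
\[
\epi_K(F+I_A)^*=\cl\cM=\cl\cM^w.
\]
\end{theorem}

\begin{proof}
The set on the left is closed. By Lemma \ref{easy}, it suffices to show that each of its points $(L,y)$ belongs to $\cl\cM$. A basic neighborhood of $(L,y)$ has the form
\[
N=\{(L',y'):\ y'-y\in V,\ (L'-L)(u_j)\in V,\ j=1,\dots,n\},
\]
where $n\ge1$, $u_j\in X$, and $V$ is a neighborhood of $0_Y$. Take $\eps>0$ with $[-\eps,\eps]k\subset V$.

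$\bullet$ Pick $x_0\in A\cap\dom F$ and, by \eqref{unit}, a number $c>0$ with $(x_0,0_Z,ck)\in\Omega$. The polytope
\[
P:=\conv\Big(\{0_X\}\cup\Big\{x_0\pm\frac{c+\eps}{\eps}\,u_j:\ j=1,\dots,n\Big\}\Big)
\]
contains $x_0$. By \eqref{miss}, the compact convex set $P\times\{0_Z\}\times\{-\eps k\}$ does not meet the closed convex set $\Omega$. So there is $(x^*,z^*,y^*)\in X^*\times Z^*\times Y^*$ with
\begin{equation}\label{sep}
x^*(p)-\eps y^*(k)<x^*(x)+z^*(z)+y^*(w),\quad\forall p\in P,\ \forall(x,z,w)\in\Omega.
\end{equation}

$\bullet$ At the point $(x_0,0_Z,ck)$, inequality \eqref{sep} becomes
\[
x^*(p-x_0)<(c+\eps)\,y^*(k),\quad\forall p\in P.
\]
The choice $p=x_0$ gives $y^*(k)>0$, and we rescale the triple so that $y^*(k)=1$. The choices $p=x_0\pm\frac{c+\eps}{\eps}u_j$ then give $|x^*(u_j)|<\eps$ for all $j$. Thus $(L-x^*(\cdot)k,\ y+\eps k)\in N$.

$\bullet$ The choice $p=0_X$ in \eqref{sep} gives \eqref{half}. By Lemma \ref{lift}, the same pair belongs to $\cM$. Hence $N\cap\cM\ne\emptyset$.
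\end{proof}

In this proof $y^*$ may depend on the neighborhood $N$. Under our weaker hypothesis on $F$, this freedom matters.

\begin{example}\label{ex}
Take $X=C=Y=\R^2$, $K=\R^2_+$, $k=(1,1)$, $Z=\R$, $S=\R_+$ and $G(x)=x_1$. Let $F(x)=(-x_2,\ x_2^2/x_1)$ if $x_1>0$, $F(0_X)=0_Y$, and $F(x)=+\infty_Y$ otherwise. The set
\[
\epi_K F=\{(x,w):\ w_1\ge-x_2,\ x_1\ge0,\ w_2\ge0,\ x_2^2\le x_1w_2\}
\]
is closed and convex, and $A\cap\dom F=\{0_X\}$, so Theorem \ref{asym} applies.

Consider $(L,y)=(0_\cL,(0,-1))\in\epi_K(F+I_A)^*$. The argument of \cite{DGLL} starts by separating $y$ from $(L-F)(A\cap\dom F)-\inte K=-\inte K$. This forces $y^*=(1,0)$, up to a positive factor. But $f:=y^*\circ F$ is not lsc, and the scalar version of \eqref{main} fails for it. Indeed, $(y^*\circ L,y^*(y))=(0_{X^*},0)$ lies in $\epi(f+I_A)^*$, whereas, for $\lambda\ge0$, the value $(f+\lambda G)^*(x^*)$ is finite only if $x_2^*=-1$.

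On the other hand, for $0<\eps<1$, inequality \eqref{half} holds with $x^*=0$, $z^*=1/(4\eps)$ and $y^*=(1-\eps,\eps)$, because $x_1/(4\eps)+\eps x_2^2/x_1\ge|x_2|$ when $x_1>0$. So $(L,y)$ is the limit of the points $(L,y+\eps k)\in\cM$.
\end{example}

We now remove the closures. Put $E:=G(D)+S$, a convex set containing $0_Z$, and let $Z_0:=\lin E$ be its linear hull. Recall that $0_Z\in\sqri E$ means that $\R_+E$ is a closed linear subspace. If $\dim Z_0<\infty$, then $0_Z\in\ri E$ means that $E$ is a neighborhood of $0_Z$ in $Z_0$.

The separation in the next proof is that of \cite[Theorem 3.1]{DL21b}, and the treatment of the qualification conditions follows the scalar pattern of \cite[Theorem 2.7.1]{Zal}. For condition $(c_2)$ only, we need the following form of Ursescu's open mapping theorem \cite{Urs} (see also \cite[Section 1.3]{Zal}): \emph{if a closed convex subset of a product of two Fr\'echet spaces has an absorbing projection onto the second factor, then this projection is a neighborhood of zero.}

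\begin{theorem}[Non-asymptotic representations of $\epi_K(F+I_A)^*$]\label{exact}
Let $C$ be convex, $F$ be $K$-convex and $G$ be $S$-convex, with $A\cap\dom F\ne\emptyset$. Suppose that one of these conditions holds:

$(c_1)$ $G(\bar x)\in-\inte S$ for some $\bar x\in C\cap\dom F$;

$(c_2)$ $X$ and $Z$ are Fr\'echet spaces, $C$, $\epi_K F$ and $\epi_S G$ are closed, and $0_Z\in\sqri E$;

$(c_3)$ $\dim Z_0<\infty$ and $0_Z\in\ri E$.

\noindent Then $\epi_K(F+I_A)^*=\cM=\cM^w$.
\end{theorem}

\begin{proof}
By Lemma \ref{easy}, it suffices to show that each $(L,y)\in\epi_K(F+I_A)^*$ lies in $\cM$. Let $Q\subset Z_0\times Y$ be the image of $\Omega$ under $(x,z,w)\mapsto(z,w)$. The convex sets $Q_c:=\{z:(z,ck)\in Q\}$, $c>0$, increase with $c$, and their union is $E$ by \eqref{unit}.

$\bullet$ We claim that some $Q_c$ is a neighborhood of $0_Z$ in $Z_0$.

Under $(c_1)$, $Q_c$ contains the neighborhood $G(\bar x)+S$ as soon as $H(\bar x)\leqq_K ck$.

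Under $(c_2)$, $Z_0=\R_+E$ is a Fr\'echet space. Choose $c>1$ with $0_Z\in Q_{c-1}$. Any $z\in E$ lies in some $Q_d$, so $tz\in Q_{(1-t)(c-1)+td}\subset Q_c$ for small $t>0$, by convexity of $Q$. Thus $Q_c$ is absorbing in $Z_0$. It is the projection of the closed convex set $\{(x,z)\in X\times Z_0:(x,z,ck)\in\Omega\}$, so Ursescu's theorem applies.

Under $(c_3)$, the convex hull of some finite subset of $E$ is a neighborhood of $0_Z$ in $Z_0$, and it is contained in $Q_c$ for large $c$.

$\bullet$ For such a $c$, the inclusion $Q_c\times(ck+K)\subset Q$ shows that $(0_Z,2ck)\in\inte Q$, the interior being taken in $Z_0\times Y$. By \eqref{miss}, $(0_Z,0_Y)\notin\inte Q$. Separating the origin from this open convex set \cite[Theorem 3.4(a)]{Rud}, we get $(z^*,y^*)\in Z_0^*\times Y^*$ which is positive on $\inte Q$, hence nonnegative on $Q\subset\cl\inte Q$. In particular $y^*(k)>0$. Rescale so that $y^*(k)=1$, extend $z^*$ continuously to $Z$ by the Hahn--Banach theorem, and apply Lemma \ref{lift} with $x^*=0$ and $\eps=0$.
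\end{proof}

\section{Farkas-type results and optimality conditions}

We finally indicate how the applications in \cite{DGLL} follow, now with the weaker closedness hypothesis on $F$. Given $(L,y)$, and with $H$ as in Section 3, consider the statements:

\smallskip
$(b_1)$ $H(x)\notin-\inte K$ for all $x\in A\cap\dom F$;

$(b_2)$ some $T\in\cL_+(S,K)$ satisfies $H(x)+T(G(x))\notin-\inte K$ for all $x\in D$;

$(b_3)$ some $T\in\cL_+^w(S,K)$ satisfies $H(x)+T(G(x))\notin T(-S)-\inte K$ for all $x\in D$.

\smallskip\noindent
A set $B$ is \emph{closed regarding} a point if that point is not in $(\cl B)\setminus B$.

\begin{corollary}[Farkas lemmas and their characterizations]\label{farkas}
Under the assumptions of Theorem \ref{asym}, the equivalence $(b_1)\Leftrightarrow(b_2)$ holds if and only if $\cM$ is closed regarding $(L,y)$, and $(b_1)\Leftrightarrow(b_3)$ holds if and only if $\cM^w$ is closed regarding $(L,y)$. Under the assumptions of Theorem \ref{exact}, the three statements are equivalent for every $(L,y)$.
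\end{corollary}

\begin{proof}
For $T\in\cL_+^w(S,K)$, \eqref{wsup} and Lemma \ref{sup}$(ii)$ give $I_{-S}^*(T)-\inte K=T(-S)-\inte K$. So, by \eqref{epi}, the three statements say that $(L,y)$ belongs to $\epi_K(F+I_A)^*$, to $\cM$ and to $\cM^w$, respectively. Now apply the two theorems.
\end{proof}

A point $\bar x\in A\cap\dom F$ is a weak solution of (VOP) when no feasible $x$ satisfies $F(x)<_K F(\bar x)$. This is $(b_1)$ for $(L,y)=(0_\cL,-F(\bar x))$. For that pair, Corollary \ref{farkas} gives the optimality conditions of \cite[Section 5]{DGLL} and their characterizations.

\begin{thebibliography}{99}

\bibitem{Bot} R.~I. Bo\c{t}, \emph{Conjugate Duality in Convex Optimization}, Springer, Berlin, 2010.

\bibitem{DGLL} N. Dinh, M.~A. Goberna, D.~H. Long and M.~A. L\'opez, \emph{Characterizing weak solutions for vector optimization problems}, arXiv:1602.03367, 2016.

\bibitem{DGLM} N. Dinh, M.~A. Goberna, M.~A. L\'opez and T.~H. Mo, \emph{Farkas-type results for vector-valued functions with applications}, J. Optim. Theory Appl., 173 (2017), pp.~357--390.

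\bibitem{DL19} N. Dinh and D.~H. Long, \emph{Sectional convexity of epigraphs of conjugate mappings with applications to robust vector duality}, arXiv:1910.10522, 2019.

\bibitem{DL21a} N. Dinh and D.~H. Long, \emph{New representations of epigraphs of conjugate mappings and Lagrange, Fenchel--Lagrange duality for vector optimization problems}, arXiv:2105.13299, 2021.

\bibitem{DL21b} N. Dinh and D.~H. Long, \emph{A perturbation approach to vector optimization problems: Lagrange and Fenchel--Lagrange duality}, arXiv:2105.14312, 2021.

\bibitem{GW} C. Gerth and P. Weidner, \emph{Nonconvex separation theorems and some applications in vector optimization}, J. Optim. Theory Appl., 67 (1990), pp.~297--320.

\bibitem{Rud} W. Rudin, \emph{Functional Analysis}, 2nd ed., McGraw-Hill, New York, 1991.

\bibitem{Tan} T. Tanino, \emph{Conjugate duality in vector optimization}, J. Math. Anal. Appl., 167 (1992), pp.~84--97.

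\bibitem{Urs} C. Ursescu, \emph{Multifunctions with convex closed graph}, Czechoslovak Math. J., 25 (1975), pp.~438--441.

\bibitem{Zal} C. Z\u{a}linescu, \emph{Convex Analysis in General Vector Spaces}, World Scientific, River Edge, NJ, 2002.

\end{thebibliography}

\end{document}
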